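\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\LARGE\bf The least control effort for stabilizing non-admissible curves of nonholonomic systems with a regular derived flag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the least control effort that keeps a smooth bracket-generating driftless system within a small Euclidean distance $\rho$ of a non-admissible curve. Suppose that the derived flag of the system has constant ranks and length $k$. Then, for every $C^1$ curve on a finite time interval, the least $L^q$-norm of the control multiplied by $\rho^k$ converges as $\rho\to0$. The limit is computed from a convex problem involving only Lie brackets at the points of the curve, and it is positive unless the curve is everywhere tangent to the last proper member of the flag. The dimension and the degree of nonholonomy are arbitrary, and $k$ can be exponentially smaller than this degree. A sampled feedback attains the limit up to an arbitrarily small error, simultaneously for all curves in a compact set with a given speed bound. Without the constant rank assumption, we construct a smooth dynamic feedback that stabilizes the same class of curves with controls of order $\rho^{-k}$.
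\end{abstract}

\section{INTRODUCTION}
This paper concerns the size of the controls needed to keep the system
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x)=\cF(x)u,\quad x\in D,\ u\in\R^m,\ m<n,\ f_i\in C^\infty(D;\R^n),
\end{equation}
close to a prescribed curve $\gamma$ in an open set $D\subseteq\R^n$. If $\gamma$ is not a trajectory, one can only ask for $\|x(t)-\gamma(t)\|<\rho$ with some tolerance $\rho>0$. Grushkovskaya and Zuyev~\cite{GZ19} achieved this by a sampled oscillating feedback for systems of degree of nonholonomy one, and they raised the question of general controllability conditions. Their scheme was later extended to time-varying vector fields~\cite{GZ23} and, for equilibria, to arbitrary degrees~\cite{GZ24,GHZ26}. The transverse functions of Morin and Samson~\cite{MS01,MS03} give practical stabilization of arbitrary curves on Lie groups, and locally for general systems. In all these tracking designs the controls grow as $\rho\to0$. Since actuators are bounded, the least possible growth decides what accuracy can be reached.

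The available estimates involve the degree of nonholonomy $r$. We count it as in~\cite{GZ19}, so that brackets with up to $r+1$ entries are needed to span $\R^n$. The usual oscillating inputs~\cite{Liu97,GZ24} have amplitude of order $\rho^{-r}$ when they cause deviations of order $\rho$. Jean~\cite{Jean01,Jean03} proved that, in the equiregular case, $\rho^{-r}$ is the order of the shortest admissible path in the \emph{sub-Riemannian} $\rho$-tube around a curve whose direction requires the longest brackets. Exact constants for such tubes and for related interpolation problems are known for $r=1$ and for certain two-input systems of low dimension~\cite{RGM04,GaZa06,BG13}, and for corank one systems with drift~\cite{MP25}. However, a sub-Riemannian tube is much thinner in the bracket directions than the Euclidean tube of~\cite{GZ19}, and it is the latter that describes a tolerance on the coordinates.

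We show that the Euclidean problem is governed by a different invariant, the length $k$ of the derived flag, which can be as small as $\log_2(r+1)$. When this flag has constant ranks, we find the exact coefficient of $\rho^{-k}$ in the least effort, for any degree and any corank, and we approach it by a sampled feedback of the type used in~\cite{GZ19}. For all bracket-generating systems, including singular ones, we also give a smooth feedback with controls of order $\rho^{-k}$ on compact sets.

Several ingredients come from earlier work. The smooth controller uses the product of circular motions of~\cite{MS01,MS03}. The difference is that all our amplitudes are proportional to $\rho$, whatever the length of the bracket. Nested oscillations were used for tracking in~\cite{BS09}. Our lower bound adapts the perturbed test function method~\cite{Ev89}, and formula~\eqref{infmax} is a multiscale analogue of the inf--max formula for effective Hamiltonians~\cite{CIPP98}.

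The definitions and the problem follow next. Section~2 contains the results and Section~3 contains examples. All theorems are proved in the Appendix.

\subsection{Notations and definitions}
Norms and scalar products are Euclidean, $B_\rho(p)$ is the open ball, and $s_+=\max\{s,0\}$. For vector fields $Y,Z$ we write $L_Y$ for the derivative along $Y$, $[Y,Z]={\rm ad}_YZ=L_YZ-L_ZY$ for the bracket, $e^{tY}$ for the flow, and $(e^{tY})_*$ for the push-forward.

\begin{definition}[\cite{GZ19}]
Let $\varepsilon>0$, $t_j=j\varepsilon$ and $I_j=[t_j,t_{j+1})$. A $\pi_\varepsilon$-solution for a feedback $h(t,x,\gamma)$ is an absolutely continuous solution of~\eqref{sys} with $u(t)=h(t,x(t_j),\gamma(t_j))$ on each $I_j$.
\end{definition}

\subsection{The derived flag}
Give the fields $f_i$ \emph{depth} $0$, and give a formal bracket $[Y,Z]$ the depth $1+\max\{{\rm depth}\,Y,{\rm depth}\,Z\}$. For instance, $[[f_1,f_2],[f_3,f_4]]$ has depth $2$. Let $\cM_j$ be the $C^\infty(D)$-module generated by the brackets of depth at most $j$. Then $\cM_{j+1}$ is generated by $\cM_j$ and $[\cM_j,\cM_j]$. The spaces $\Delta_j(x)=\{Y(x):Y\in\cM_j\}$ form the classical \emph{derived flag}. We use two assumptions.
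\begin{itemize}
\item[(A1)] $\Delta_k(x)=\R^n$ for all $x\in D$.
\item[(A2)] Each $\Delta_j(x)$ has constant dimension on $D$, and $\Delta_{k-1}(x)\neq\R^n$.
\end{itemize}
If both hold, the flag is called \emph{regular of length $k$}. Every bracket-generating system satisfies (A1), with some $k$, near any compact set. Its flag is regular near each point of an open dense set.

Under (A2), let $V_j(x)$ be the orthogonal complement of $\Delta_{j-1}(x)$ in $\Delta_j(x)$, where $\Delta_{-1}=\{0\}$. Let $\Pi_j(x)$ be the orthogonal projection onto $V_j(x)$, and put $\Pi_{\ge j}=\Pi_j+\dots+\Pi_k$. For $j<k$, the formula
$$
\Omega_j(Y(p),Z(p))=\Pi_{j+1}(p)[Y,Z](p),\qquad Y,Z\in\cM_j,
$$
defines a skew-symmetric bilinear map on $\Delta_j(p)$ whose values span $V_{j+1}(p)$.

\subsection{Problem statement}
For $\gamma\in C^1([0,T];D)$ and $1\le q\le\infty$, define the \emph{least effort}
$$
E_q(\gamma,\rho)=\inf\big\{\|u\|_{L^q(0,T)}:\ (x,u)\text{ solves \eqref{sys}},\ \|x(t)-\gamma(t)\|<\rho\text{ on }[0,T]\big\}.
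$$
The values $q=1,2,\infty$ correspond to length, energy and amplitude. Here the control may depend on the whole curve.

For the feedback problem, fix a compact set $K\subset D$, a number $\nu>0$, and a $\delta>0$ such that the closed $\delta$-neighborhood $K_\delta$ of $K$ lies in $D$. Let $\mathcal G$ be the set of all $\nu$-Lipschitz curves $\gamma:[0,\infty)\to K$.

\begin{definition}
A feedback stabilizes $\mathcal G$ with accuracy $\rho$ if, for all $\gamma\in\mathcal G$ and $x(0)\in B_\delta(\gamma(0))$, the closed-loop solution exists for all $t\ge0$ and
\begin{equation}\label{stab}
\|x(t)-\gamma(t)\|<\rho+\big(\|x(0)-\gamma(0)\|-\nu t\big)_+ .
\end{equation}
\end{definition}
The last term vanishes in finite time and is at most $\|x(0)-\gamma(0)\|e^{-\nu t/\delta}$. Thus~\eqref{stab} implies the exponential stability of the family $\{B_\rho(\gamma(t))\}_{t\ge0}$ required in~\cite{GZ19}.

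\begin{problem}
Find the asymptotics of $E_q(\gamma,\rho)$ as $\rho\to0$, and find a feedback that stabilizes $\mathcal G$ with accuracy $\rho$ and spends asymptotically no more than this effort.
\end{problem}

\section{MAIN RESULTS}
\subsection{The least effort}
Assume (A1) and (A2), and fix $p\in D$. A \emph{chain at $p$} is a tuple of maps $g_j(z)\in V_j(p)$, $j=0,\dots,k$, defined for $z$ in an open subset of $\R^n$, such that
\begin{equation}\label{chain}
\langle\partial_vg_j,w\rangle-\langle\partial_wg_j,v\rangle=\langle g_{j+1},\Omega_j(v,w)\rangle
\quad\text{for all }v,w\in\Delta_j(p),\ j<k.
\end{equation}
These are linear equations with constant coefficients. They say that $g_{j+1}$ is the curl of $g_j$ along $\Delta_j(p)$. For $\xi\in V_k(p)$ and $w\in\R^n$, put
\begin{equation}\label{HN}
H_p(\xi)=\inf_{g}\max_{\|z\|\le1}\|\cF(p)^\top g_0(z)\|,\qquad
N_p(w)=\max_{H_p(\xi)\le1}\langle\xi,w\rangle .
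\end{equation}
The infimum is taken over chains that are smooth near the closed unit ball and have $g_k\equiv\xi$. By Lemma~\ref{l5} below, $H_p$ is a norm, $N_p$ is a seminorm with kernel $\Delta_{k-1}(p)$, and $N_p(w)$ is continuous in $(p,w)$.

\begin{theorem}\label{t1}
Let {\rm(A1)} and {\rm(A2)} hold. Then, for every $\gamma\in C^1([0,T];D)$ and $1\le q\le\infty$,
\begin{equation}\label{law}
\lim_{\rho\to0}\rho^kE_q(\gamma,\rho)=\big\|N_{\gamma(\cdot)}(\dot\gamma(\cdot))\big\|_{L^q(0,T)} .
\end{equation}
\end{theorem}

The limit is positive as soon as $\dot\gamma(t)\notin\Delta_{k-1}(\gamma(t))$ for one $t$. For the remaining non-admissible curves, the proof yields the exact order.

\begin{corollary}\label{c1}
Under the assumptions of Theorem~\ref{t1}, let $j$ be the least index such that $\dot\gamma(t)\in\Delta_j(\gamma(t))$ for all $t$. If $j\ge1$, there are $c,C>0$ such that $c\rho^{-j}\le E_q(\gamma,\rho)\le C\rho^{-j}$ for all small $\rho$.
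\end{corollary}

\subsection{Control design}
We define two controllers. Neither uses $\dot\gamma$ or future values of $\gamma$.

\emph{The sampled controller.} Let $d_{p,\rho}(x,x')$ be the infimum of $\int\|u\|dt$ over the trajectories that join $x$ to $x'$ inside $B_\rho(p)$. Under (A1) it is finite and continuous by the Chow--Rashevskii theorem~\cite{Jean14}. For $\beta\in(0,\frac14)$, put
$$
\varepsilon=\beta\rho/\nu,\qquad\rho'=(1-2\beta)\rho ,
$$
and let $w=w(x,\gamma)$ be the point of $\overline{B_{2\beta\rho}(0)}$ nearest to $\gamma-x$. Choose a control $h(\cdot,x,\gamma)$ of constant norm on $[0,\varepsilon)$ that steers $x$ to $x+w$ inside $B_{\rho'}(x)$ and satisfies
\begin{equation}\label{sampled}
\varepsilon\|h(t,x,\gamma)\|\le d_{x,\rho'}(x,x+w)+\rho .
\end{equation}
Extend it $\varepsilon$-periodically in $t$. This law involves a local optimal control problem, and we do not claim that it is continuous in $(x,\gamma)$.

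\emph{The smooth controller.} List the formal brackets of depth at most $k$ as $Y_1,\dots,Y_M$, with nondecreasing depths $\ell_a$ and with $Y_i=f_i$ for $i\le m$. For $a>m$ write $Y_a=[Y_a',Y_a'']$, where $Y'_a,Y''_a\in\cM_{\ell_a-1}$. Given small $\kappa,\sigma>0$ and angles $\theta=(\theta_a)_{a>m}$, put
\begin{equation}\label{F}
\begin{gathered}
F_\theta=e^{\sigma_{m+1}Z_{m+1}}\circ\dots\circ e^{\sigma_MZ_M},\\
Z_a=\cos\theta_a\,Y_a'+\sin\theta_a\,Y_a'',\qquad\sigma_a=\kappa^{M-a}\sigma .
\end{gathered}
\end{equation}
Lemma~\ref{l2} constructs smooth matrices $U(\theta,y)$ and $\Theta(\theta,y)$ that solve the linear equation
\begin{equation}\label{lift}
\partial_yF_\theta(y)+\partial_\theta F_\theta(y)\,\Theta=\cF(F_\theta(y))\,U .
\end{equation}
The controller has the state $\theta$, with arbitrary $\theta(0)$, and is given by
\begin{equation}\label{smooth}
u=Uw,\quad\dot\theta=\Theta w,\quad
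w=-\frac{3\nu\,(y-\gamma)}{\sqrt{\sigma^2+\|y-\gamma\|^2}},\quad y=F_\theta^{-1}(x).
\end{equation}

\subsection{Stability analysis}
\begin{theorem}\label{t2}
Let {\rm(A1)} and {\rm(A2)} hold. For every $\eta>0$ there are $\beta,\rho_0,C>0$ such that, for all $\rho<\rho_0$, the feedback~\eqref{sampled} stabilizes $\mathcal G$ with accuracy $\rho$ in the sense of $\pi_\varepsilon$-solutions, and $\|u(t)\|\le C\rho^{-k}$. Moreover, if $j\ge1$ and $\nu t_j\ge\|x(0)-\gamma(0)\|$, then
\begin{equation}\label{opt}
\rho^k\|u(t)\|\le\frac1\varepsilon\int_{I_{j-1}}N_{\gamma(s)}(\dot\gamma(s))\,ds+\eta,\qquad t\in I_j .
\end{equation}
\end{theorem}

Thus, after the transient, one feedback comes arbitrarily close to the limit~\eqref{law} for all $C^1$ curves in $\mathcal G$ and all $q$ at once. Knowing the curve in advance saves nothing at the order $\rho^{-k}$.

The next result does not require constant ranks.

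\begin{theorem}\label{t3}
Let {\rm(A1)} hold. There are $\kappa,c,\rho_0,C>0$, independent of $\nu$, such that, for all $\rho<\rho_0$, the feedback~\eqref{smooth} with $\sigma=c\rho$ stabilizes $\mathcal G$ with accuracy $\rho$ in the sense of classical solutions, and $\|u(t)\|\le C\nu\rho^{-k}$.
\end{theorem}

For $m\ge2$, brackets with at most $r+1$ entries span at most $2m^{r+1}$ dimensions, so $r+1\ge\log_m(n/2)$ for every system. For fixed $m$, the exponent in Theorem~\ref{t3} typically grows much more slowly with $n$. We have not optimized the constants in the following statement.

\begin{corollary}\label{c2}
Let $2\le m<n$. For a residual set of systems~\eqref{sys} in the Whitney $C^\infty$ topology, the conclusion of Theorem~\ref{t3} holds for every compact $K\subset D$ with $k=16+3\lceil\log_2\log_2n\rceil$.
\end{corollary}

\section{EXAMPLES}
\subsection{Unicycle and underwater vehicle}
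Let $k=1$, and let $f_1(p),\dots,f_m(p)$ be orthonormal. Put $\omega=\langle\xi,\Omega_0\rangle$, and let $\|\omega\|$ be its maximum on orthonormal pairs. The map defined by $\langle g_0(z),w\rangle=\frac12\omega(\Pi_0z,w)$ solves~\eqref{chain}, so $H_p(\xi)\le\frac12\|\omega\|$. Stokes' formula on the unit disc spanned by a maximizing pair gives $\pi\|\omega\|\le2\pi\max\|g_0\|$ for every chain. Hence $H_p(\xi)=\frac12\|\omega\|$, in any corank. In corank one the same factor appears in~\cite{RGM04}.

For the unicycle $\dot x=(u_1\cos x_3,u_1\sin x_3,u_2)^\top$, we obtain
$$
N_x(w)=2|w_1\sin x_3-w_2\cos x_3| .
$$
For the underwater vehicle of~\cite{GZ19} at zero Euler angles, we obtain $N_x(w)=2(w_2^2+w_3^2)^{1/2}$. The least amplitude needed to follow the helix $(\cos\frac t4,\frac t4,\sin\frac t4,0,0,0)^\top$ considered there is therefore $(1+o(1))/(\sqrt2\rho)$.

\subsection{Car and trailers}
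For the car with $f_1=(\cos x_4,\sin x_4,0,\tan x_3)^\top$ and $f_2=e_3$, the flag is regular of length $2$ on $\{|x_3|<\pi/2\}$. At $x_3=0$, the spaces $V_1$ and $V_2$ are spanned by $e_4$ and by $\xi=(-\sin x_4,\cos x_4,0,0)^\top$, and
$$
\Omega_0(f_1,f_2)=-e_4,\qquad\Omega_1(f_1,e_4)=-\xi,\qquad\Omega_1(f_2,\cdot)=0 .
$$
Let $(a,b)$ be the coordinates along $f_1,f_2$. Then~\eqref{chain} reduces to ${\rm curl}\,g_0=a+{\rm const}$ on the unit disc. Averaging $g_0(z)$ with $g_0(-z)$ removes the constant. Thus
$$
N_x(w)=c_*|\langle w,\xi\rangle|,\qquad 1/c_*=\inf\{\max\|g_0\|:\ {\rm curl}\,g_0=a\}.
$$
The field $g_0=(-\frac{ab}3,\frac{a^2}3-\frac16)$ has norm at most $\frac16$ on the disc. Together with Stokes' formula on the half-disc $a>0$, this gives $6\le c_*\le\frac32(\pi+2)$.

A unicycle towing $s$ trailers in the standard way defines a Goursat structure, that is, $\dim\Delta_j=j+2$ at every configuration~\cite{PR01}. So Theorems~\ref{t1} and~\ref{t2} hold with $k=s+1$, also at singular configurations. At the worst of these, $r+1$ is the $(s+3)$rd Fibonacci number~\cite{Jean96}. The tracking exponent is nevertheless linear in $s$.

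\subsection{Triangular matrices}
Consider $\dot X=X\sum_{i=1}^mu_ie_{i,i+1}$, $m\ge2$, where $X$ is an upper triangular $(m+1)\times(m+1)$ matrix with unit diagonal and the $e_{ab}$ are matrix units. The system is equiregular with $r=m-1$. Since $[e_{ab},e_{bc}]=e_{ac}$ for $a<b<c$,
$$
\Delta_j(X)=X\,{\rm span}\{e_{ab}:0<b-a\le2^j\},\qquad k=\lceil\log_2m\rceil .
$$
For $\gamma(t)=I+te_{1,m+1}$, the least effort is asymptotic to a positive multiple of $\rho^{-\lceil\log_2m\rceil}$. In the sub-Riemannian tube the least length has order $\rho^{1-m}$~\cite{Jean03}.

\section{CONCLUSIONS AND FUTURE WORK}
For a regular derived flag, the cost of following a curve within a Euclidean tolerance is set by the depth of the required brackets. The coefficient of $\rho^{-k}$ is given by~\eqref{HN} and is approached by a sampled feedback. Three questions remain open: the exact constant in Corollary~\ref{c1} for $j<k$, the exact order at points where the ranks of the flag change, and the attainment of~\eqref{law} by a smooth feedback.

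\appendix
\section{Proofs of the main results}
All estimates are uniform on compact subsets of $D$, and flows are used only for small times.

\subsection{Proof of Theorem~\ref{t3}}
We use two standard formulas~\cite[Ch.~2]{AS04}. In the second one, $Z$ depends on a parameter $\theta$:
\begin{align}
(e^{\sigma Z})_*W&=\sum_{s=0}^{k}\frac{(-\sigma)^s}{s!}{\rm ad}_Z^sW+O(\sigma^{k+1})\quad\text{in }C^\infty,\label{taylor}\\
\partial_\theta e^{\sigma Z}(y)&=\Big(\int_0^\sigma(e^{tZ})_*\partial_\theta Z\,dt\Big)\big(e^{\sigma Z}(y)\big).\label{var}
\end{align}
Consider a family of vector fields depending on a small $\tau>0$ and on other parameters. We say that it belongs to $\cO_j(\tau)$ if it has the form $\sum_bw_bY_b$, where $w_b$ and each of its $x$-derivatives are $O(\tau^{(\ell_b-j)_+})$, uniformly in the parameters. If $\theta$ is among the parameters, the $w_b$ are required to be smooth in $(x,\theta)$. Clearly $\cO_j\subset\cO_{j+1}$ and $\tau\cO_{j+1}\subset\cO_j$. By (A1), every $C^\infty$-bounded family belongs to $\cO_k$.

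\begin{lemma}\label{l1}
Let {\rm(A1)} hold, and let $Z$ be a combination of the $Y_b$, $\ell_b\le j$, with $C^\infty$-bounded coefficients. If $0\le\sigma\le\tau$ and $W\in\cO_j(\tau)$, then
$$
(e^{\sigma Z})_*W-W\in\sigma\cO_{j+1}(\tau)\subset\cO_j(\tau).
$$
\end{lemma}
\pf Since $[Z,Y_b]\in\cM_{\max\{j,\ell_b\}+1}$, the operator ${\rm ad}_Z$ maps $\cO_i$ into $\cO_{i+1}$ for $i\ge j$. Hence $\sigma^s{\rm ad}^s_ZW\in\sigma\tau^{s-1}\cO_{j+s}\subset\sigma\cO_{j+1}$ for $s\ge1$. The remainder in~\eqref{taylor} lies in $\sigma\tau^k\cO_k\subset\sigma\cO_{j+1}$. \epf

\begin{lemma}\label{l2}
Let {\rm(A1)} hold, and let $K'\subset D$ be compact. There are $\kappa,C>0$ such that, for all small $\sigma$, equation~\eqref{lift} has a smooth solution for $y$ near $K'$ and $\theta$ in the torus, with
$$
\|F_\theta^{\pm1}(y)-y\|\le C\sigma,\qquad\|U(\theta,y)\|\le C\sigma^{-k}.
$$
If {\rm(A2)} also holds, the solution can be chosen so that, for all $w\in\R^n$,
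\begin{equation}\label{fine}
\|Uw\|\le C\sigma^{-k}\big(\|\Pi_k(y)w\|+\sigma\|w\|\big),\qquad
\|\Pi_k(y)(F_\theta(y)-y)\|\le C\sigma^2 .
\end{equation}
\end{lemma}
\pf Define vector fields $W_a$ by $\partial_{\theta_a}F_\theta(y)=W_a(F_\theta(y))$, and put $Z_a'=\partial_{\theta_a}Z_a\in\cM_{\ell_a-1}$. We have $[Z_a,Z_a']=Y_a$. By Lemma~\ref{l1}, for $0\le t\le\sigma_a$,
$$
\tfrac d{dt}(e^{tZ_a})_*Z'_a=-(e^{tZ_a})_*Y_a\in-Y_a+\sigma_a\cO_{\ell_a+1}(\sigma_a).
$$
So the integral in~\eqref{var} for the $a$th factor of~\eqref{F} lies in $\sigma_aZ_a'-\frac12\sigma_a^2Y_a+\sigma_a^3\cO_{\ell_a+1}(\sigma_a)$. To obtain $W_a$, push it forward by the factors with $b<a$. These have $Z_b\in\cM_{\ell_a-1}$ and $\sigma_b\le\kappa\sigma_a$. Lemma~\ref{l1} therefore gives
\begin{equation}\label{Wa}
W_a\in\sigma_aZ_a'-\tfrac12\sigma_a^2Y_a+\kappa\sigma_a^2\cO_{\ell_a}(\sigma_a)+\sigma_a^3\cO_{\ell_a+1}(\sigma_a),
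\end{equation}
uniformly in $\kappa\in(0,1]$.

Put $\mu_l=\min\{\sigma_a:\ell_a=l\}$, $\lambda_0=1$ and $\lambda_l=\mu_1\cdots\mu_l$. Define $\hat Y_b=\lambda_{\ell_b}Y_b$. Define also $\hat W_a=f_a$ for $a\le m$ and $\hat W_a=-2\lambda_{\ell_a}\sigma_a^{-2}W_a$ for $a>m$. For $a>m$ we have
$$
\frac{\lambda_{\ell_a}}{\lambda_{\ell_b}}\le\sigma_a\ \text{ if }\ell_b<\ell_a,\qquad
\sigma_a^{\ell_b-\ell_a}\frac{\lambda_{\ell_a}}{\lambda_{\ell_b}}\le\kappa\ \text{ if }\ell_b>\ell_a .
$$
Hence~\eqref{Wa} yields $\hat W_a=\sum_bG_{ba}\hat Y_b$, where $G$ is smooth in $(x,\theta)$ and
$$
G_{ba}=O(1)\ \text{ if }\ell_b<\ell_a,\qquad G_{ba}=\delta_{ab}+O(\kappa+\sigma)\ \text{ if }\ell_b\ge\ell_a .
$$
Each block $(G_{ba})_{\ell_a,\ell_b\le j}$ is thus $O(\kappa+\sigma)$-close to a bounded triangular matrix with unit diagonal. Fix $\kappa$ so small that all these blocks have bounded inverses for small $\sigma$. Now $\lambda_l$ is a constant multiple of $\sigma^l$. Inverting the $j$th block, we get, for $\ell_b\le j$,
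\begin{equation}\label{trunc}
Y_b=\sum_{i\le m}U^j_{ib}f_i-\sum_{1\le\ell_a\le j}\Theta^j_{ab}W_a+O(\sigma),\qquad U^j_{ib}=O(\sigma^{-\ell_b}).
\end{equation}
The coefficients are smooth, and the remainder is absent for $j=k$.

Let $x=F_\theta(y)$ and $w'=\partial_yF_\theta(y)w=w+O(\sigma\|w\|)$. Using a pseudo-inverse, write $w'=\sum v_bY_b(x)$, with $v$ linear in $w$ and with smooth bounded coefficients. Then $Uw=U^kv$ and $\Theta w=\Theta^kv$ solve~\eqref{lift}, and $\|U\|=O(\sigma^{-k})$. Under (A2), expand $w'-\Pi_k(x)w'$ using only brackets of depth less than $k$. Then $v_b=O(\|\Pi_k(x)w'\|)$ for $\ell_b=k$, which gives the first bound in~\eqref{fine}. The other bounds follow from $F_\theta^{\pm1}(y)=y\pm\sum\sigma_aZ_a(y)+O(\sigma^2)$ and $Z_a\in\cM_{k-1}$. \epf

By~\eqref{lift}, if $y(t)$ is a Lipschitz curve in $K'$ and $\dot\theta=\Theta\dot y$, then $x=F_\theta(y)$ solves~\eqref{sys} with $u=U\dot y$. We call $x$ a \emph{lift} of $y$.

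To prove the theorem, let $K'$ be a compact neighborhood of $K_\delta$. In the variables $(y,\theta)$, the closed loop~\eqref{smooth} reads $\dot y=w$, $\dot\theta=\Theta w$. Whenever $\|y-\gamma\|\ge\sigma$, we have $\frac d{dt}\|y-\gamma\|\le-3\nu/\sqrt2+\nu\le-\nu$ almost everywhere. Therefore
$$
\|y(t)-\gamma(t)\|\le\max\{\sigma,\ \|x(0)-\gamma(0)\|+C\sigma-\nu t\}.
$$
For small $\sigma$, the point $y$ stays in $K'$, so the solution is global. Since $\|x-y\|\le C\sigma$, estimate~\eqref{stab} holds with $\sigma=\rho/(2C+2)$. Finally, $\|u\|\le3C\nu\sigma^{-k}$. \epf

\subsection{Chains and approximate first integrals}
From here through the proof of Corollary~\ref{c1}, we assume (A1) and (A2). Weak convergence means convergence of generalized functions, and chains may now consist of generalized functions. We note two consequences of~\eqref{chain}.
\begin{itemize}
\item[(C1)] Since the values of $\Omega_j$ span $V_{j+1}$, the map $g_{j+1}$ is obtained from $g_j$ by a first order operator with constant coefficients, which depend continuously on $p$.
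\item[(C2)] Equations~\eqref{chain} are preserved by translation, by mollification, and by the scaling $g_j(z)\mapsto R^jg_j(Rz)$. So a chain on an open ball of radius $R$ with $g_k\equiv\xi$ and $\|\cF(p)^\top g_0\|\le c$ yields $H_p(\xi)\le cR^{-k}$. Only derivatives along $\Delta_{k-1}(p)$ occur in~\eqref{chain}. Hence it suffices to have such a chain on a ball of radius $R$ in a translate of $\Delta_{k-1}(p)$, since it can be extended constantly along $V_k(p)$.
\end{itemize}

\begin{lemma}\label{l3}
Let $\rho\to0$ along a sequence, let $p_\rho\to p\in D$, and write $Y^\rho(z)=Y(p_\rho+\rho z)$. Let $\phi_\rho$ be continuous functions on a ball such that $L_{f_i^\rho}\phi_\rho$ converges weakly for each $i$. Then there is a chain at $p$ such that
$$
\rho^jL_{Y^\rho}\phi_\rho\to\langle g_j,Y(p)\rangle\quad\text{weakly, for all }Y\in\cM_j,\ j\le k .
$$
If also $\rho^l\phi_\rho\to\Phi$ weakly for some $l\le k$, then $g_l=\Pi_l(p)\nabla\Phi$ and $g_j=0$ for $j>l$.
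\end{lemma}
\pf Denote the limit by $G_j(Y)$ when it exists. In that case $G_j(aY)=a(p)G_j(Y)$ for smooth $a$, because $a(p_\rho+\rho z)\to a(p)$ in $C^\infty$. Thus $G_0$ exists on $\cM_0$. Suppose that $G_j$ exists on $\cM_j$. Then $G_{j+1}=0$ on $\cM_j$. Since $[Y^\rho,Z^\rho]=\rho[Y,Z]^\rho$, we have, for $Y,Z\in\cM_j$,
\begin{align*}
\rho^{j+1}L_{[Y,Z]^\rho}\phi_\rho&=L_{Y^\rho}(\rho^jL_{Z^\rho}\phi_\rho)-L_{Z^\rho}(\rho^jL_{Y^\rho}\phi_\rho)\\
&\to\partial_{Y(p)}G_j(Z)-\partial_{Z(p)}G_j(Y).
\end{align*}
So $G_{j+1}$ exists on $\cM_{j+1}$. Expansion in a local frame of $\Delta_j$ shows that $G_j(Y)$ depends only on $Y(p)$. It vanishes for $Y(p)\in\Delta_{j-1}(p)$, and hence defines $g_j$. The displayed limit is~\eqref{chain}. The last assertion follows from $\rho^lL_{Y^\rho}\phi_\rho\to\partial_{Y(p)}\Phi$. \epf

\begin{lemma}\label{l4}
Near the diagonal of $D\times D$ there is a smooth map $\psi(p,x)=x-p+O(\|x-p\|^2)$ such that
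$$
\Pi_j(p)\,\partial_x\psi(p,x)f_i(x)=O(\|x-p\|^j)\qquad\text{for all }i,j.
$$
\end{lemma}
\pf For $z\in\R^n$, consider the fields $X_j(x)=\Pi_j(x)\Pi_j(p)z$, which belong to $\cM_j$. Put
$$
\Psi_p(z)=e^{X_0}\circ\dots\circ e^{X_k}(p)=p+z+O(\|z\|^2),\qquad\psi(p,\cdot)=\Psi_p^{-1}.
$$
Let $\tau=\|z\|$ and $x=\Psi_p(z)$, and let $v\in V_j(p)$ be a unit vector. By~\eqref{var} and Lemma~\ref{l1}, $\partial_v\Psi_p(z)$ is the value at $x$ of a field in $\Pi_j(\cdot)v+\tau\cO_{j+1}(\tau)$. Write $\partial_z\Psi_p$ in smooth local orthonormal frames of $V_0,\dots,V_k$, taken at $p$ and at $x$. Its blocks are then
$$
A_{lj}=\delta_{lj}I+O(\tau^{\max\{1,l-j\}}).
$$
The matrix $(\tau^{j-l}A_{lj})$ is $O(\tau)$-close to a bounded triangular matrix with unit diagonal, so its inverse is bounded. Consequently $(A^{-1})_{j0}=O(\tau^j)$. This is the assertion, because $f_i(x)\in V_0(x)$. \epf

By Taylor's formula, $\rho^{-j}\Pi_j(p)\partial_x\psi\,f_i$ at $x=p+\rho z$ converges, locally uniformly in $(p,z)$, to a polynomial $P_{ji}(p,z)$ in $z$ with coefficients smooth in $p$. Given $\xi\in\R^n$ and $\Phi=(\Phi_0,\dots,\Phi_{k-1})$ with $\Phi_j\in C^\infty(\R^n)$, define
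\begin{equation}\label{test}
\varphi_\rho(p,x)=\rho^{-k}\langle\xi,\Pi_k(p)\psi(p,x)\rangle+\sum_{j<k}\rho^{1-j}\Phi_j\big(\Pi_{\ge j}(p)\psi(p,x)/\rho\big).
\end{equation}
By Lemma~\ref{l4}, the derivative $\partial_x\varphi_\rho\,f_i$ at $x=p+\rho z$ converges, locally uniformly in $(p,z)$, to
\begin{equation}\label{Q}
Q_i(p,z)=\langle\xi,P_{ki}(p,z)\rangle+\sum_{j<k}\big\langle\nabla\Phi_j(\Pi_{\ge j}(p)z),P_{ji}(p,z)\big\rangle .
\end{equation}

\begin{lemma}\label{l5}
For $\xi\in V_k(p)$ and $Q=(Q_1,\dots,Q_m)$,
\begin{equation}\label{infmax}
H_p(\xi)=\inf_\Phi\max_{\|z\|\le1}\|Q(p,z)\| .
\end{equation}
The $H_p$ form a continuous family of norms on the bundle $V_k$. Hence $N$ is continuous and $\ker N_p=\Delta_{k-1}(p)$.
\end{lemma}
\pf Apply Lemma~\ref{l3} with $p_\rho=p$ to each term of $\rho^{-1}\varphi_\rho(p,p+\rho z)$. Each term yields a chain for which $\cF(p)^\top g_0$ is the corresponding term of $Q$. These chains are smooth by (C1). The chain of $\xi$ has $g_k=\xi$. The chain of $\Phi_j$ has $g_j(z)=\Pi_j\nabla\Phi_j(\Pi_{\ge j}z)$ and $g_l=0$ for $l>j$. Their sum is admissible in~\eqref{HN}. This proves the inequality ``$\le$'' in~\eqref{infmax}, and shows that $H_p$ is finite.

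For the converse, we show that every chain admissible in~\eqref{HN} is such a sum near the closed unit ball. Subtracting the chain of $\xi$ makes $g_k=0$. Suppose that $g_l=0$ for all $l>j$ on a ball of radius greater than $1$ centered at $0$. Equation~\eqref{chain} with $v\in\Delta_{j-1}$ and $w\in V_j$ gives $g_j(z)=g_j(\Pi_{\ge j}z)$. With $v,w\in V_j$, it says that $g_j$ is closed along $V_j$. Hence $g_j(z)=\Pi_j\nabla\Phi_j(\Pi_{\ge j}z)$ for
$$
\Phi_j(z)=\int_0^1\big\langle g_j(t\Pi_jz+\Pi_{\ge j+1}z),\Pi_jz\big\rangle\,dt .
$$
Cut off $\Phi_j$ outside a slightly smaller ball and subtract its chain. This makes $g_j=0$. Descending to $j=0$ proves~\eqref{infmax}.

Since~\eqref{chain} is linear, $H_p$ is a seminorm. By~\eqref{infmax}, $H$ is an infimum of continuous functions of $(p,\xi)$, so it is upper semicontinuous. Now let $(p_s,\xi_s)\to(p,\xi)$ with $H_{p_s}(\xi_s)\to c$, and take nearly optimal chains $g^s$. A subsequence of $g_0^s$ converges weakly-$*$ in $L^\infty(B_1(0))$. By (C1), all components converge weakly. The limit is a chain at $p$ with $g_k=\xi$ and $\|\cF(p)^\top g_0\|\le c$. By (C2), $H_p(\xi)\le c$, which proves lower semicontinuity. If $c=0$, then $g_0=0$, and (C1) gives $\xi=0$. Taking a constant sequence shows that $H_p$ is a norm. \epf

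\subsection{Steering inside a small ball}
\begin{lemma}\label{l6}
Let $K'\subset D$ be compact and $0<R<1$. There is a $C$ such that, for all small $\rho$, all $p\in K'$ and all $\|z\|,\|z'\|\le R$,
$$
\rho^{k-1}d_{p,\rho}(p+\rho z,p+\rho z')\le C\big(\|\Pi_k(p)(z-z')\|+\rho\big).
$$
\end{lemma}
\pf Put $\alpha=(1-R)/4$. Apply Lemma~\ref{l2} on a compact neighborhood of $K'$ with $\sigma=c\rho$, where $c$ is so small that $F_\theta^{\pm1}$ moves points by at most $\alpha\rho$. By~\eqref{fine}, there is a $C_1$ such that, for all $\theta$ and all $y\in B_\rho(p)$, the vector $F_\theta(y)-y$ lies in the compact convex set
$$
\mathcal B=\{e:\ \|e\|\le\alpha\rho,\ \|\Pi_k(p)e\|\le C_1\rho^2\}.
$$
Let $x=p+\rho z$, $x'=p+\rho z'$ and $y_0=F_0^{-1}(x)$. For $e\in\mathcal B$, lift the segment from $y_0$ to $x'-e$, starting with $\theta=0$. The lift starts at $x$ and stays within distance $(R+2\alpha)\rho<\rho$ of $p$. It ends at $x'-e+\chi(e)$, where $\chi:\mathcal B\to\mathcal B$ is continuous. By Brouwer's theorem, $\chi(e)=e$ for some $e$, and the corresponding lift ends exactly at $x'$.

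The vector $w=x'-e-y_0$ satisfies $\|w\|\le2\rho$. Along the segment, $\|\Pi_k(y)w\|\le\|\Pi_k(p)(x'-x)\|+O(\rho^2)$. The first estimate in~\eqref{fine} now gives the claim. \epf

\begin{lemma}\label{l7}
Let $K'\subset D$ be compact and $0<R<1$. As $\rho\to0$, uniformly in $p\in K'$ and $\|z\|\le R$,
$$
\rho^{k-1}d_{p,\rho}(p,p+\rho z)\le(1-R^2)^{-k/2}N_p(z)+o(1).
$$
\end{lemma}
\pf By compactness and the continuity of $N$, it suffices to consider sequences $\rho\to0$, $p_\rho\to p$, $z_\rho\to z^*$, and to prove the bound along a subsequence. On $B_1(0)$ put
$$
\phi_\rho(z)=\rho^{-1}d_{p_\rho,\rho}(p_\rho,p_\rho+\rho z).
$$
For every constant unit vector $u$, the triangle inequality shows that $\phi_\rho$ is $1$-Lipschitz in time along the flow of $\sum u_if_i^\rho$. Passing to the weak limit in difference quotients, we see that $(L_{f_i^\rho}\phi_\rho)_{i\le m}$ is an $L^\infty$ function with norm at most $1$ almost everywhere. Along a subsequence it converges weakly-$*$.

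By Lemma~\ref{l6} and the Arzel\`a--Ascoli argument, a further subsequence of $\rho^k\phi_\rho$ converges locally uniformly. The limit $\Phi$ is continuous, depends only on $\Pi_k(p)z$, and satisfies $\Phi(0)=0$. Lemma~\ref{l3} gives a chain on $B_1(0)$ with $\|\cF(p)^\top g_0\|\le1$ and $g_k=\nabla\Phi$.

Mollify at a scale $s<1-R$. We obtain a smooth chain on $B_{1-s}(0)$ with the same bound on $g_0$. Its last component $\nabla\Phi^s$ is constant on each slice $\zeta+\Delta_{k-1}(p)$, $\zeta\in V_k(p)$. For $\|\zeta\|\le R$, this slice of $B_{1-s}(0)$ is a ball of radius at least $R_s=((1-s)^2-R^2)^{1/2}$. By (C2), $H_p(\nabla\Phi^s(\zeta))\le R_s^{-k}$. Integrating along the segment from $0$ to $\Pi_k(p)z^*$, we get
$$
\Phi^s(z^*)-\Phi^s(0)\le R_s^{-k}N_p(z^*).
$$
It remains to let $s\to0$ and to use $\rho^k\phi_\rho(z_\rho)\to\Phi(z^*)$. \epf

\subsection{Proof of Theorem~\ref{t2}}
Apply Lemma~\ref{l7} with $K'=K_\delta$, with radius $\rho'$, and with $R=2\beta/(1-2\beta)$. Since $\rho'^2(1-R^2)=(1-4\beta)\rho^2$ and $\varepsilon=\beta\rho/\nu$, condition~\eqref{sampled} gives
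$$
\rho^k\|h(t,x,\gamma)\|\le(1-4\beta)^{-k/2}N_x(w/\varepsilon)+o(1)
$$
for fixed $\beta$, uniformly in $x\in K_\delta$ and $\gamma$. Here $\|w/\varepsilon\|\le2\nu$. Choosing first $\beta$ and then $\rho_0$ small, we obtain
\begin{equation}\label{hbound}
\rho^k\|h(t,x,\gamma)\|\le N_x(w/\varepsilon)+\eta/2\le C .
\end{equation}

Let $e_j=\|x(t_j)-\gamma(t_j)\|$. During one sampling interval the curve moves by at most $\beta\rho=\nu\varepsilon$. Hence $e_{j+1}\le(e_j-2\beta\rho)_++\beta\rho$, and by induction
$$
e_j\le\max\{e_0-\nu t_j,\ \beta\rho\}.
$$
In particular, all $x(t_j)$ lie in $K_\delta$ when $\beta\rho\le\delta$, and the solution is global. For $t\in I_j$,
$$
\|x(t)-\gamma(t)\|<\rho'+e_j+\beta\rho\le\rho'+2\beta\rho+(e_0-\nu t)_+ ,
$$
which is~\eqref{stab}.

If $j\ge1$ and $\nu t_j\ge e_0$, then $e_{j-1}\le\beta\rho$. Thus $x(t_j)=\gamma(t_{j-1})$, and the step made on $I_j$ is $w=\int_{I_{j-1}}\dot\gamma\,ds$. For small $\rho_0$, estimate~\eqref{opt} follows from~\eqref{hbound}, the convexity of $N_x$, and the uniform continuity of $N$ on $K\times\overline{B_\nu(0)}$. \epf

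\subsection{Proof of Theorem~\ref{t1}}
Put $\mathcal N(t)=N_{\gamma(t)}(\dot\gamma(t))$. This function is continuous.

\emph{Upper bound.} Extend $\gamma$ by a constant for $t>T$, and apply Theorem~\ref{t2} with $K=\gamma([0,T])$ and $x(0)=\gamma(0)$. On $I_0$ we have $w=0$. By~\eqref{hbound} and~\eqref{opt}, $\rho^k\|u(t)\|\le\mathcal N(t)+\eta+o(1)$ uniformly on $[0,T]$. Since $\eta$ is arbitrary, $\limsup\rho^kE_q\le\|\mathcal N\|_{L^q}$.

\emph{Lower bound.} Let $(x_\rho,u_\rho)$ be any solutions with $\|x_\rho-\gamma\|<\rho$ on $[0,T]$. Fix $\eta>0$ and $t^*\in[0,T]$, and put $p=\gamma(t^*)$. Choose $\xi\in V_k(p)$ with $H_p(\xi)\le1$ and $\langle\xi,\dot\gamma(t^*)\rangle=\mathcal N(t^*)$. By~\eqref{infmax}, choose $\Phi$ with $\max_{\|z\|\le1}\|Q(p,z)\|<1+\eta$, and form the function~\eqref{test}.

By the convergence to~\eqref{Q}, there is a neighborhood $J$ of $t^*$ in $[0,T]$, independent of $\rho$, such that for $t\in J$ and small $\rho$,
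$$
\|\partial_x\varphi_\rho\,\cF\|\le1+\eta\ \text{ at }(\gamma(t),x_\rho(t)),\qquad
\langle\xi,\Pi_k(\gamma(t))\dot\gamma(t)\rangle\ge\mathcal N(t)-\eta .
$$
At the same points $\psi=O(\rho)$ and $\partial_p\psi=-I+O(\rho)$. Hence
$$
\rho^k\varphi_\rho=O(\rho),\qquad
\rho^k\partial_p\varphi_\rho\,\dot\gamma=-\langle\xi,\Pi_k(\gamma)\dot\gamma\rangle+O(\rho).
$$
Integrating $\frac d{dt}\varphi_\rho(\gamma(t),x_\rho(t))$ over an interval $I\subset J$, we obtain
$$
(1+\eta)\rho^k\int_I\|u_\rho\|\,dt\ge\int_I(\mathcal N-\eta)\,dt-O(\rho).
$$
Every interval $I\subset[0,T]$ splits into finitely many pieces, each contained in such a neighborhood. Summing over the pieces and letting $\eta\to0$ gives
$$
\liminf_{\rho\to0}\rho^k\int_I\|u_\rho\|\,dt\ge\int_I\mathcal N\,dt .
$$
By Jensen's inequality, replacing $\|u_\rho\|$ by its averages over a partition of $[0,T]$ does not increase its $L^q$-norm. So $\liminf\rho^k\|u_\rho\|_{L^q}$ is at least the $L^q$-norm of the corresponding averages of $\mathcal N$. These converge uniformly to $\mathcal N$ as the partition is refined, which proves~\eqref{law}. \epf

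\subsection{Proof of Corollary~\ref{c1}}
Along any solution with $\|x-\gamma\|<\rho$, Lemma~\ref{l4} gives
$$
\tfrac d{dt}\big(\Pi_j(\gamma)\psi(\gamma,x)\big)=O(\rho^j)\|u\|-\Pi_j(\gamma)\dot\gamma+O(\rho).
$$
By the choice of $j$, the integral of $\Pi_j(\gamma)\dot\gamma$ over some interval is nonzero. Integrating over that interval gives $\|u\|_{L^1}\ge c\rho^{-j}$, and hence the lower bound for every $q$.

For the upper bound, write $\dot\gamma=\sum_{\ell_b\le j}v_b(t)Y_b(\gamma)$ with continuous $v$. Keep in~\eqref{F} only the factors with $\ell_a\le j$. This does not change the corresponding fields $W_a$. With the coefficients of~\eqref{trunc}, set $u=U^jv$, $\dot\theta=\Theta^jv$ and $x(0)=F_{\theta(0)}(\gamma(0))$. Then $\|u\|=O(\sigma^{-j})$, and $y=F_\theta^{-1}(x)$ satisfies
$$
\dot y=\sum_{\ell_b\le j}v_b(t)Y_b(y)+O(\sigma),\qquad y(0)=\gamma(0).
$$
Gronwall's inequality gives $\|x-\gamma\|=O(\sigma)$ on $[0,T]$. Take $\sigma$ to be a small multiple of $\rho$. \epf

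\subsection{Proof of Corollary~\ref{c2}}
Call a semialgebraic set of $k$-jets of $(f_1,f_2)$ at a point \emph{thin} if its codimension exceeds $n$. By Thom's transversality theorem, the jets of a generic system avoid a given thin set at all points of $D$. So it suffices to show that the brackets of $f_1,f_2$ of depth at most $k$ span $\R^n$ outside a thin set. We use the fact that, for $1\le s\le\min\{n,l/2\}$, the $n\times l$ matrices of rank less than $s$ have codimension
\begin{equation}\label{codim}
(l-s+1)(n-s+1)\ge(s+1)(n-s+1)>n .
\end{equation}

Let $Y$ be a bracket of depth $j\ge1$. By induction, $Y(x)$ is a polynomial in the $j$-jet, of the form
$$
Y(x)=S_Y^1(\partial)f_1(x)+S_Y^2(\partial)f_2(x)+(\text{a function of the $(j-1)$-jet}).
$$
Here the symbol $S_Y=(S_Y^1,S_Y^2)$ is a pair of homogeneous polynomials of degree $j$ whose coefficients depend on the $(j-1)$-jet. We have $S_{[f_1,f_2]}(\xi)=(-\langle\xi,f_2\rangle,\langle\xi,f_1\rangle)$, and $S_{[Z,Y]}(\xi)=\langle\xi,Z(x)\rangle S_Y(\xi)$ whenever $Z$ has smaller depth than $Y$. If several brackets of depth $j$ have linearly independent symbols, then the tuple of their values is a surjective affine function of the derivatives of order $j$.

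The set $f_1(x)=f_2(x)=0$ is thin, so by symmetry we may assume $f_1(x)\ne0$. Then $T_j={\rm ad}^j_{f_1}f_2$ has depth $j$ and a nonzero symbol. Thus $(T_1(x),\dots,T_{16}(x))$ depends submersively on the jet. By~\eqref{codim}, $\dim\Delta_{16}(x)\ge\min\{n,8\}$ outside a thin set.

Suppose that brackets $X_1,\dots,X_s$ of depth at most $j$ are independent at $x$, with $s$ even. The $s(s+1)/2$ brackets $[X_a,[X_b,T_{j+1}]]$, $a\le b$, have depth $j+3$. Their symbols $\langle\xi,X_a\rangle\langle\xi,X_b\rangle S_{T_{j+1}}$ are linearly independent. By~\eqref{codim}, they span at least $\min\{n,s^2/4\}$ dimensions outside a thin set. There are only finitely many choices of $X_1,\dots,X_s$. Induction therefore gives
$$
\dim\Delta_{16+3i}(x)\ge\min\{n,\ 4\cdot2^{2^i}\}
$$
outside a thin set. Taking $i=\lceil\log_2\log_2n\rceil$ yields (A1). \epf

\end{document}
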